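# The Exact Cost of Reusing a Shuffle in Stochastic Gradient Methods for Linear Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** One pass of stochastic gradient descent over shuffled data is known to match independent sampling for linear predictors. We determine how far this extends when each shuffle of the $m$ data points is reused for $n\le m$ passes. For convex Lipschitz losses with ridge parameter $\lambda$, the worst-case average suboptimality over $T$ steps is $\tilde\Theta(\sqrt n/\lambda T)$. In particular, $K\le m$ passes over a single shuffle give $\tilde\Theta(1/(\lambda m\sqrt K))$. Without strong convexity, the corresponding single-shuffle rate is $\tilde\Theta(m^{-1/2}K^{-1/4})$. The lower bounds come from a conservation law, and hold for every method that shrinks its iterate and moves along the current example, even if it knows the data and the ordering in advance. The matching upper bounds require no smoothness and do not depend on the dimension.

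## 1 Introduction

Training a linear predictor usually means minimizing

$$F(w)=\frac1m\sum_{i=1}^m f_i(w),\qquad f_i(w)=\ell_i(\langle w,x_i\rangle)+r(w),$$

where the $\ell_i$ are convex losses and $r$ is a regularizer. Stochastic gradient descent (SGD) typically reads the examples in a shuffled order. Reading is cheap and shuffling can be expensive, so one would like to use each shuffle many times.

Shamir [1] proved that for $T\le m$ steps, a shuffled order gives the familiar rate $O(1/\sqrt T)$, and $\tilde O(1/\lambda T)$ for smooth, strongly convex problems. He noted that a constant number of passes can be handled by reshuffling, and left a full treatment open. We ask what becomes of these rates over many passes, and how they depend on the frequency of reshuffling.

### 1.1 What is Already Known?

Let $T=Km$. Arbitrary orders give rates $O(1/\sqrt K)$ and $\tilde O(1/\lambda K)$ (see [3, 5]). Data-dependent refinements for linear predictors appear in [6].

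For a single shuffle and general convex Lipschitz losses, Koren et al. [4] obtained $O((mK)^{-1/4}+m^{-1/2})$. Liu and Zhou [5] proved last-iterate versions, including $\tilde O(1/(\lambda\sqrt{mK})+1/(\lambda m))$ under strong convexity. For $K\le m$, none of these bounds improves on the one-pass rates of [1].

Koren et al. also proved a lower bound for constant step sizes. It uses losses outside the linear prediction model, and is the same with and without reshuffling. Smooth problems are better understood: see [7, 8] for quadratics and [9] for reshuffling with general smooth losses.

### 1.2 Our Results

Suppose that the data are reshuffled every $n$ passes. For $n\le m$ we prove the following.

- **Convex Lipschitz losses.** With a single shuffle ($n=K$), the error is $\Omega(m^{-1/2}K^{-1/4})$ for every step size rule. The instance satisfies the assumptions of [1, Corollary 1]. SGD with weight decay attains this rate up to logarithms.
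- **Ridge regularization.** The error is $\Omega(\sqrt n/\lambda T)$ for a class of methods that includes SGD, proximal steps and dual coordinate ascent. SGD with step size $1/\lambda t$ attains this rate up to logarithms.
- **Distance to the optimum.** The final iterate of this SGD has squared distance $\tilde O(1/\lambda^2T)$ from the optimum, for every $n$. Reusing a shuffle therefore slows the convergence of the objective, while the distance keeps its with-replacement rate.

The case $n=1$ needs only the elementary Lemma 2 below. The main work is to show that $\sqrt n$ is the exact cost, since from the second pass on, the iterate depends on the entire permutation.

Sections 3 and 4 present the results, Section 5 contains the remaining proofs, and Section 6 lists open questions. Two standard tools are proved in the appendix.

## 2 Preliminaries and Notation

Each $\ell_i:\mathbb R\to\mathbb R$ is convex and $L$-Lipschitz, and $|x_i|\le1$, where $|\cdot|$ is the Euclidean norm. For a random vector $Z$, let $\|Z\|=(\mathbb E|Z|^2)^{1/2}$. We write $A\lesssim B$ if $A\le C\log^C(4T)B$ for a universal constant $C$, and $\tilde O(B)$ for a quantity whose absolute value is $\lesssim B$.

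The $K$ passes are grouped into *stages* of $n\le K$ consecutive passes, the last possibly shorter. Each stage uses one independent, uniformly random permutation. Step $t$ reads example $i_t$. As in [1], performance is measured by

$$\mathrm{Err}=\frac1T\sum_{t=1}^TF(w_t)-F(w^*).$$

**Definition 1.** A *row-action method* starts at $w_1=0$ and sets

$$w_{t+1}=\mu_tw_t+\nu_tx_{i_t},\qquad|\mu_t|\le1.$$

The coefficients may depend arbitrarily on all the data and permutations. If $r(w)=\langle q,w\rangle$ is linear, the method may also add any multiple of $q$, initially and at each step.

For $r(w)=\frac\lambda2|w|^2$, this covers SGD with any step sizes in $[0,2/\lambda]$, projection on a centered ball, proximal steps and dual coordinate ascent. Our upper bounds concern the Pegasos iteration [2],

$$w_1=0,\qquad w_{t+1}=\Big(1-\frac1t\Big)w_t-\frac1{\lambda t}\,\ell_{i_t}'(\langle w_t,x_{i_t}\rangle)\,x_{i_t},\tag{1}$$

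where $\ell_i'$ is a fixed selection of subgradients.

We use Hoeffding's comparison theorem [10, Theorem 4], which also holds for vectors [11]: a convex function of a sum sampled without replacement has expectation at most that obtained by sampling with replacement.

## 3 Convex Lipschitz Losses

**Theorem 1.** Let $m$ be even, $n=K$, $b=\min\{K,m/2\}$ and $\epsilon=b^{1/4}/\sqrt{360T}$. There is an instance with $L=1$ and $r(w)=\langle q,w\rangle$, $|q|\le1$, with the following property. If $w^*$ minimizes $F$ over the unit ball, every row-action method has $\mathrm{Err}\ge\epsilon$ with probability at least $1/100$. If its iterates stay in the ball, then $\mathbb E\,\mathrm{Err}\ge\epsilon/100$.

All our lower bounds use the same data, so we give this argument here. As in [7], take signs $y_i\in\{\pm1\}$ with sum zero. For orthonormal $e_0,\dots,e_m$, let

$$x_i=(e_i+y_ie_0)/\sqrt2.$$

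Their mean $\bar x$ satisfies $\langle\bar x,x_i\rangle=1/(2m)$. For $v=\sum_jA_jx_j$ and $\rho\in\mathbb R$, define

$$u(v)=\sum_jy_jA_j,\qquad\Delta(v,\rho)=\frac1m\sum_j|\langle v,x_j\rangle-\rho|.$$

Place the indices on a cycle in the order used by a stage. For an integer $1\le b\le m/2$, let $I$ range over the $m$ arcs of length $b$, and set

$$\Pi(v)=\frac1m\sum_I\Big|\sum_{j\in I}y_jA_j\Big|,\qquad Y=\frac1m\sum_I\Big|\sum_{j\in I}y_j\Big|.$$

The next lemma says that making all margins equal to $\rho$ forces an imbalance on each arc. Such an imbalance can only be built through the shared coordinate $u$, which disturbs every margin.

**Lemma 1.**

(a) $|u(v)|\le2\Delta(v,\rho)$ and $2|\rho|Y\le\Pi(v)+4b\Delta(v,\rho)$.

(b) Let $v_{l+1}=\mu_lv_l+\nu_lx_{i_l}$ with $|\mu_l|\le1$, for steps $t'\le l<t$ in the stage. Put $u_l=u(v_l)$ and $P_l=\prod_{j=l}^{t-1}\mu_j$. Then

$$\Pi(v_t-P_{t'}v_{t'})\le\frac2m\sum_{t'<l<t}|u_l|+\frac bm\big(|u_t|+|u_{t'}|\big).$$

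(c) $\mathbb EY\ge\sqrt b/5$ and $\Pr(Y\ge\sqrt b/10)\ge1/100$.

*Proof.* (a) Let $d_j=\langle v,x_j\rangle-\rho=(A_j+y_ju)/2-\rho$. Then $\sum_jy_jd_j=(m+1)u/2$, which gives the first claim. Since $A_j-2\rho=2d_j-y_ju$, we get $\frac1m\sum_j|A_j-2\rho|\le4\Delta$. Each index lies in $b$ arcs, so the second claim follows.

(b) Step $l$ contributes

$$y_{i_l}\nu_lP_{l+1}=P_{l+1}u_{l+1}-P_lu_l$$

to the signed sum of each arc containing $i_l$. These terms telescope. For $t'<l<t$, the term $P_lu_l$ survives only for the two arcs containing exactly one of $i_{l-1},i_l$. Each endpoint term survives for $b$ arcs.

(c) The sum $Z$ of the signs on an arc has $\mathbb EZ^2=b(m-b)/(m-1)\in[b/2,b]$. By comparison with independent signs, $\mathbb EZ^4\le3b^2$. Hölder's inequality gives $\mathbb E|Z|\ge\sqrt{b/24}$. Since $\mathbb EY^2\le b$, the Paley–Zygmund inequality gives the probability bound. ∎

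Suppose $v_1=0$. For any reals $\rho_t$, let $\bar\Delta$ be the average of $\Delta(v_t,\rho_t)$ over $t\le nm$. Averaging (b) with $t'=1$, and using (a), yields

$$\frac1{nm}\sum_{t\le nm}\Pi(v_t)\le5n\bar\Delta,\qquad\frac{2Y}{nm}\sum_{t\le nm}|\rho_t|\le(4b+5n)\bar\Delta.\tag{2}$$

*Proof of Theorem 1.* Let $e$ be a unit vector orthogonal to the data. Take $\ell_i(a)=\max\{0,-a\}$ and $q=\bar x/2-\epsilon e$. Then

$$F(w)=\frac1{2m}\sum_i|\langle w,x_i\rangle|-\epsilon\langle w,e\rangle,$$

so $w^*=e$. The iterates have the form $w_t=v_t-4m\rho_tq$, with $v_t$ as in Lemma 1 and $v_1=0$. Hence

$$F(w_t)-F(w^*)=\epsilon+\tfrac12\Delta(v_t,\rho_t)-4m\epsilon^2\rho_t.$$

When $Y\ge\sqrt b/10$, (2) gives $\frac12\bar\Delta\ge\frac{\sqrt b}{90K}\cdot\frac1T\sum_t|\rho_t|$. Since $4m\epsilon^2=\sqrt b/(90K)$, we obtain $\mathrm{Err}\ge\epsilon$. For iterates in the ball, $\mathrm{Err}\ge0$ always, which gives the bound in expectation. ∎

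## 4 The Exact Rate for Strongly Convex Objectives

Now let $r(w)=\frac\lambda2|w|^2$, and let $w^*$ be the global minimizer.

**Theorem 2.** Let $m$ be even and $b=\min\{n,m/2\}$. Use the data of Section 3, with $\ell_i(a)=L\max\{0,\rho-a\}$ and $\rho=L/(4\lambda m)$. Every row-action method satisfies

$$\mathbb E\,\mathrm{Err}\ge\frac{L^2\sqrt b}{180\,\lambda T}.$$

For iteration (1), the cost recurs in every stage: the expected average suboptimality over a full stage ending at pass $k$ is at least $L^2\sqrt b/(560\lambda mk)$.

For $L=1$ and $\lambda=1/(4m)$, this is an ordinary support vector machine with balanced labels, orthogonal examples and a constant feature. The next theorem shows that for $n\le m$, it is a worst case up to logarithms.

**Theorem 3.** For all convex $L$-Lipschitz losses, all $|x_i|\le1$ and all $1\le n\le K$, iteration (1) satisfies

$$\mathbb E\,\mathrm{Err}\lesssim\frac{L^2\sqrt n}{\lambda T},\qquad\mathbb E|w_{T+1}-w^*|^2\lesssim\frac{L^2}{\lambda^2T}.$$

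**Corollary 1.**

(a) Suppose $r$ is linear and the comparator satisfies $|w^*|\le B$. Some row-action method has $\mathrm{Err}\lesssim BLn^{1/4}/\sqrt T$, both in expectation and with probability $0.999$. Its iterates need not stay in the ball. For $n=K\le m$, this matches Theorem 1.

(b) For a single shuffle and $K\le m/\mathrm{polylog}(m)$, the worst-case expected suboptimality of the averaged iterate of (1) is $\tilde\Theta(L^2/(\lambda m\sqrt K))$.

To prove Theorem 3, we must control the correlation between the gradient noise, which repeats in every pass, and the oscillation of the iterate within a pass. We encode the oscillation by its Fourier coefficients. Only their low-degree part, as a function of the random ordering, correlates with the noise.

Two facts control this part. The interaction between examples is skew-symmetric, which cancels the largest terms. Also, each loss derivative is a monotone function of a *scalar* margin, which bounds the product of their $L_1$ norms.

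## 5 Proofs

### 5.1 Proofs of Theorem 2 and Corollary 1

Take subgradients $-L/2$ at the kinks. This shows that $w^*=L\bar x/(2\lambda)$, and that for $w$ in the span of the data,

$$F(w)-F(w^*)=\tfrac L2\Delta(w,\rho)+\tfrac\lambda2|w-w^*|^2.$$

By (2) and Lemma 1(c), $\mathbb E\bar\Delta\ge2\rho\sqrt b/(45n)$. The first $nm$ iterates therefore have total expected suboptimality at least $L^2\sqrt b/(180\lambda)$.

For the second claim, pair each $t'$ in the first half of the stage with $t=t'+nm/2$. Under (1), $P_{t'}=(t'-1)/(t-1)\le1-n/(2k)$. Apply Lemma 1(a,b) to $w_t-P_{t'}w_{t'}$ with threshold $(1-P_{t'})\rho$, and average over $t'$. With $\bar\Delta$ now the average over this stage, we get

$$(n/k)\rho Y\le(10b+4n)\bar\Delta\le14n\bar\Delta.$$

Taking expectations proves Theorem 2.

For Corollary 1(a), let $F_\lambda(w)=F(w)+\frac\lambda2|w|^2$, and run (1) in the variable $w+q/\lambda$. Then $\mathrm{Err}$ is at most $\lambda B^2/2$ plus the nonnegative average suboptimality for $F_\lambda$. Take $\lambda=Ln^{1/4}/(B\sqrt T)$, and apply Theorem 3 and Markov's inequality.

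In part (b), the upper bound follows from convexity. On the instance above, Theorem 3 gives $\mathbb E\bar\Delta\le\Lambda\rho/\sqrt K$ for some $1\le\Lambda\lesssim1$. Since $\Pi$ is convex, Lemma 1(a) and (2) show that the averaged iterate $\bar w$ satisfies

$$2\rho Y\le4b\Delta(\bar w,\rho)+5K\bar\Delta$$

for every arc length $b\le m/2$. Choosing $b=\lceil(25\Lambda)^2K\rceil$ gives $\mathbb E\Delta(\bar w,\rho)\ge\rho/(20\sqrt b)$. ∎

### 5.2 Basic Inequalities for Theorem 3

By rescaling, assume $L=\lambda=1$. Choose subgradients $\alpha_i^*\in\partial\ell_i(\langle w^*,x_i\rangle)$ such that the vectors $g_i=\alpha_i^*x_i+w^*$ sum to zero. Then $|w^*|\le1$ and $|g_i|\le2$.

Put $\theta_s=s(w_{s+1}-w^*)$. At step $s+1$, with $i=i_{s+1}$, write

$$a=\langle x_i,\theta_s\rangle,\qquad\gamma=\ell_i'(\langle w_{s+1},x_i\rangle)-\alpha_i^*.$$

Then $|\gamma|\le2$, and (1) becomes $\theta_{s+1}=\theta_s-(\gamma x_i+g_i)$. Each increment has norm at most 2. For a *scale* $s>0$, define

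$$D_i^s(a)=s\big[\ell_i(\langle w^*,x_i\rangle+a/s)-\ell_i(\langle w^*,x_i\rangle)\big]-\alpha_i^*a,\qquad\Gamma_s(\theta)=\sum_iD_i^s(\langle x_i,\theta\rangle),$$

and set $D_i^0(0)=0$. The function $D_i^s$ is convex, nonnegative, 2-Lipschitz and zero at 0. It is nonincreasing in $s$, and $D_i^{\rho s}(\rho a)=\rho D_i^s(a)$ for $\rho>0$. These properties imply

$$0\le D_i^s(a)-D_i^{s'}(a)\le2|a|(s'-s)/s\qquad(s\le s').\tag{3}$$

At step $s+1$ we have $\gamma\in\partial D_i^s(a)$, so $0\le D_i^s(a)\le\gamma a$. Direct expansion gives, for $s\ge1$ and any vector $c$,

$$F(w_{s+1})-F(w^*)=\frac{\Gamma_s(\theta_s)}{ms}+\frac{|\theta_s|^2}{2s^2},\tag{4}$$

$$0\le|\theta_{s+1}|^2-|\theta_s|^2+2\gamma a+2\langle g_i,\theta_s\rangle\le4,\tag{5}$$

$$|\theta_{s+1}-c|^2\le|\theta_s-c|^2+2D_i^s(\langle x_i,c\rangle)-2\langle g_i,\theta_s-c\rangle+4.\tag{6}$$

At $s=0$, (5) still holds, as does (6) with $c=0$.

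Until Section 5.6, fix a stage that starts after pass $k_0$. **Expectations are conditional on earlier stages**, and "deterministic" means determined by them. Write $\theta^k=\theta_{km}$, and for a pass $k$ in the stage define

$$\mathcal D_k=\mathbb E\sum_{\text{pass }k}\gamma a,\qquad I_k=-\mathbb E\sum_{\text{pass }k}\langle g_i,\theta_s\rangle,\qquad C_k=m+\mathcal D_k+\frac{\|\theta^k\|^2}k.$$

Under independent sampling, $I_k$ would vanish. We first bound it for a fresh permutation.

**Lemma 2.** Let $k=k_0+1$ and $s=k_0m+j$ with $0\le j<m$. Put $\epsilon_j=\sqrt{j/(m-j)}$. At step $s+1$,

$$\|\theta_s-\mathbb E\theta_s\|\le5\sqrt j,\qquad|\mathbb E\langle g_i,\theta_s\rangle|\le10\epsilon_j,\qquad\tfrac1m\mathbb E\Gamma_s(\theta_s)\le\mathbb E[\gamma a]+20\epsilon_j.$$

Moreover, $|I_k|\le20m$, and some deterministic $c_0$ satisfies $\Gamma_{km}(c_0)+\|\theta^k-c_0\|^2\lesssim C_k$.

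*Proof.* Let $\vartheta_s$ be the deterministic sequence that starts at $\theta^{k_0}$ and applies, at each step, the average of all $m$ possible updates. Let $\delta_j=\|\theta_s-\vartheta_s\|$.

The unread examples form a uniform subset of size $m-j$, and the next example is uniform within it. For fixed vectors of norm at most 1, the mean over this subset is within $(m-j)^{-1/2}$ of the full mean in $L_2$. Monotonicity of subgradients therefore gives

$$\delta_{j+1}^2\le\delta_j^2+4+2\delta_j/\sqrt{m-j}.$$

Since $\sum_{l<j}(m-l)^{-1/2}\le2\sqrt j$, the maximum $\delta$ of $\delta_0,\dots,\delta_j$ obeys $\delta^2\le4j+4\sqrt j\,\delta$. This proves the first bound. The second follows from the same subset estimate and $\sum_ig_i=0$. The third follows from Lemma 3 in the appendix, applied to the unread examples with $W=\theta_s-\mathbb E\theta_s$.

Since $\sum_{l<j}\epsilon_l\le2j$, we have $|I_k|\le20m$, and some $s$ in the pass has $\mathbb E\Gamma_s(\theta_s)\le\mathcal D_k+40m$. Take $c_0=\mathbb E\theta_s$. By convexity, $\Gamma_s(c_0)$ obeys the same bound. Summing (6) from $s$ to the end of the pass completes the proof. ∎

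### 5.3 A Fourier Representation of a Pass

Generate the permutation by sorting independent uniform times $\tau_1,\dots,\tau_m\in[0,1)$, viewed on the circle. Define

$$\phi(\tau)=\Big(\frac{e^{2\pi\mathrm i\omega\tau}}{\sqrt{\pi\omega}}\Big)_{\omega=1}^{m^2},\qquad\kappa(h)=2\sum_{\omega=1}^{m^2}\sin(2\pi\omega h).$$

We regard complex vectors as a real Euclidean space, and write $J$ for multiplication by $\mathrm i$. Thus $J$ is orthogonal and skew-symmetric. We have $|\phi|\lesssim1$ and $\int\phi=0$. The bound $|\kappa(h)|\le\min\{2m^2,2/|\sin\pi h|\}$ and orthogonality give

$$\int\kappa(h)\phi(\tau+h)\,dh=J\phi(\tau),\qquad1\le\kappa_1:=\int|\kappa|\lesssim1.\tag{7}$$

A *window* consists of passes $k_1+1,\dots,k_2$ of the stage, where $k_0<k_1<k_2\le2k_1$. Given a window and a deterministic vector $c$, set

$$N=k_2-k_1,\qquad S=\sum_{k=k_1}^{k_2}C_k,\qquad X=S+\max_{k_1\le k\le k_2}\|\theta^k-c\|^2,\qquad R=X/N\ge m.$$

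Let $(\gamma_i,a_i)$ be the values of $(\gamma,a)$ when example $i$ is read in an independent, uniformly chosen pass of the window. Let $\theta(\tau)$ be the iterate in that pass after all examples with $\tau_j<\tau$ have been read. Bars denote averages over the choice of pass. Define

$$z_i=x_i\otimes\phi(\tau_i),\qquad G=\sum_i\bar\gamma_ix_i=\frac{\theta^{k_1}-\theta^{k_2}}N,\qquad p=\frac1N\sum_{k=k_1+1}^{k_2}\frac{\theta^{k-1}+\theta^k}2,$$

$$\Phi=\sum_i(\bar\gamma_ix_i+g_i)\otimes(\phi(\tau_i)-\phi(0))=\sum_i\bar\gamma_iz_i+\zeta_0.$$

Here $\zeta_0=\sum_ig_i\otimes\phi(\tau_i)-G\otimes\phi(0)$. The definition of $X$ and independence of the times give

$$\|G\|^2\le4R,\qquad\|G\|\,\|p-c\|\le2R,\qquad\|\zeta_0\|\lesssim\sqrt R.\tag{8}$$

Define the vector $\Phi[\tau]$ by $\langle x,\Phi[\tau]\rangle=\langle x\otimes\phi(\tau),J\Phi\rangle$ for all $x$, and let $\theta^\circ=p+\Phi[0]$. We claim that

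$$\bar\theta(\tau)=\theta^\circ-\Phi[\tau]+e(\tau),\qquad\|e(\tau)\|\le7,\tag{9}$$

when $\tau$ is one of the $\tau_i$, or is an independent uniform time.

To see this, let $B(\tau)=\frac12-\tau$ on $(0,1)$, extended periodically. For distinct $\tau,\tau'\in(0,1)$,

$$\mathbf 1[\tau'<\tau]=\tfrac12+B(\tau-\tau')-B(\tau)+B(\tau').$$

The truncated Fourier series of $B(\tau-\tau')$ is exactly $\langle\phi(\tau),J\phi(\tau')\rangle$, and the truncation error is at most $1/m$ in $L_2$. Substitute this into the sum of the increments preceding $\tau$. The errors total at most 6, plus at most 1 for the term $j=i$ when $\tau=\tau_i$. This proves (9).

### 5.4 Correlation with the Repeated Noise

**Proposition 1.** For every window:

(a) $\big|\sum_{k=k_1+1}^{k_2}I_k\big|\lesssim\sqrt{NmX}$.

(b) The deterministic vector $c'=(k_1/k_2)\mathbb E\theta^\circ$ satisfies

$$N\,\Gamma_{k_1m}(c')\lesssim S+\sqrt{NmX},\qquad|c'-\mathbb Ep|^2\lesssim S+X/N.$$

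*Proof.* **Step 1: auxiliary randomness.** Independently for each $i$, draw three candidate times

$$(\pi_i(0),\pi_i(1),\pi_i(2))=(t_i,\ t_i+h_i,\ t_i').$$

Here $t_i,t_i'$ are uniform, $h_i$ has density $|\kappa|/\kappa_1$, and all three are independent. Choose $\xi_i$ uniformly in $\mathbb Z_3$ and set $\tau_i=\pi_i(\xi_i)$. The $\tau_i$ are still independent and uniform.

Reveal each $\xi_i$ independently with probability $1/2$. Let $\mathcal G$ be generated by the candidates, the set of revealed indices and the revealed values.

For a random variable $Z$, let $Z^{(d)}$ be its degree-$d$ part in the orthogonal (Hoeffding) decomposition with respect to the unrevealed $\xi_i$, conditionally on $\mathcal G$ [14, Chapter 8]. Thus $Z^{(0)}=\mathbb E[Z\mid\mathcal G]$ and $Z^{(1)}=\sum_lZ^{[l]}$, where $Z^{[l]}=\mathbb E[Z\mid\mathcal G,\xi_l]-Z^{(0)}$. Set

$$V=\|\Phi^{(0)}\|+\|\Phi^{(1)}\|+\|\Phi^{(2)}\|,\qquad\mathcal E=R+\sqrt R\,V.$$

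Our goal is $V\lesssim\sqrt R$.

Let $V_j$ be the squared norm of the degree-$j$ part of $\Phi$ in *all* the $\xi_i$, given the candidates. Then $\|\Phi^{(d)}\|^2=\sum_j\binom jd2^{-j}V_j$. Since $\sum_jV_j=\|\Phi\|^2\lesssim m^2$, the terms with $j>C\log(4T)$ contribute at most 1 for $d\le2$. Hence

$$V\lesssim\|\Phi^{(0)}\|+1.\tag{10}$$

For deterministic vectors with $|v_i|\le2$, the sum $\sum_iv_i\otimes\phi(\tau_i)$ has degree at most 1 and norm $\lesssim\sqrt m$. Therefore

$$\Big|\sum_i\mathbb E\langle v_i,\Phi[\tau_i]\rangle\Big|\lesssim\sqrt m\,V.\tag{11}$$

Taking $v_i=g_i$, and using (9) and $\sum_ig_i=0$, gives

$$\frac1N\Big|\sum_{k=k_1+1}^{k_2}I_k\Big|\lesssim m+\sqrt m\,V.\tag{12}$$

Also,

$$2N\langle G,c\rangle=|\theta^{k_1}|^2-|\theta^{k_2}|^2-|\theta^{k_1}-c|^2+|\theta^{k_2}-c|^2.$$

Summing (5) over the window and using (12), we conclude that

$$|\langle\mathbb EG,c\rangle|\lesssim\mathcal E.\tag{13}$$

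We need one more estimate. Suppose $\psi_i$ depends only on the auxiliary variables of index $i$, that $|\psi_i|\lesssim1$, and that $\mathbb E[\psi_i\mid\tau_i]=M\phi(\tau_i)$ for a fixed operator $M$ of norm at most 1. Given all the times, the $\bar\gamma_i$ are fixed and the $\psi_i$ are independent. So (8) implies

$$\sum_i\bar\gamma_ix_i\otimes\psi_i=M\Phi+\zeta,\qquad\|\zeta\|\lesssim\sqrt R.\tag{14}$$

**Step 2: cancellation by skew-symmetry.** We consider two kinds of operators $U$ on random variables. The first is $UZ=Z^{(0)}$. The second is $UZ=\sum_lU_lZ^{[l]}$, where each $U_l$ is a $\mathcal G$-measurable, symmetric orthogonal map on the mean-zero functions on $\mathbb Z_3$. Both kinds are self-adjoint contractions on $L_2$, and commute with multiplication by $\mathcal G$-measurable variables. They act on vectors coordinatewise.

Let $\beta_i=U\bar\gamma_i$, $\hat z_i=z_i-z_i^{(0)}$ and $\chi_i=\langle\hat z_i,J\Phi^{(0)}\rangle$. We claim that

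$$\sum_i\mathbb E[\beta_i\bar a_i]=-\sum_i\mathbb E[\beta_i\chi_i]+\tilde O(\mathcal E).\tag{15}$$

By (9), the left side equals

$$\mathbb E\langle UG,\theta^\circ\rangle-\mathbb E\Big\langle\sum_i\beta_iz_i^{(0)},J\Phi\Big\rangle-\mathbb E\Big\langle\sum_i\beta_i\hat z_i,J\Phi\Big\rangle+O(m).$$

For the first term, write $\theta^\circ=c+(p-c)+\Phi[0]$. The vector $UG$ has degree at most 1, and its mean is either $\mathbb EG$ or 0. By (8) and (13), this term is $\tilde O(\mathcal E)$.

For the second term, use (14) with $\psi_i=\mathbb E[\phi(\tau_i)\mid\mathcal G]$. Let $\tau_i'$ be a conditionally independent copy of $\tau_i$ given $\mathcal G$. The difference $\tau_i'-\tau_i$ is independent of $\tau_i$ by rotation invariance, and is symmetric by exchangeability. Thus $M$ multiplies frequency $\omega$ by the real number $\mathbb E\cos(2\pi\omega(\tau_i'-\tau_i))$. It follows that $UM$ is self-adjoint and commutes with $J$, so

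$$\mathbb E\langle UM\Phi,J\Phi\rangle=0.$$

Since $\sum_i\beta_iz_i^{(0)}=U(M\Phi+\zeta)$, the second term is at most $\|\zeta\|V\lesssim\mathcal E$ in absolute value.

In the third term, the degree-0 part of $\sum_i\beta_i\hat z_i$ contributes $-\sum_i\mathbb E[\beta_i\chi_i]$. The remainder has degree at most 2, so it suffices to show that its norm is $\lesssim\sqrt m$. Write

$$\sum_i\beta_i\hat z_i=\sum_i\big(\beta_i^{(0)}+\beta_i^{[i]}\big)\hat z_i+\sum_{i\ne l}\beta_i^{[l]}\hat z_i.$$

Given $\mathcal G$, the first sum has independent terms. The terms of the second sum are centered, and are orthogonal for different unordered pairs $\{i,l\}$. The expected conditional variance is therefore $\lesssim\sum_i\|\beta_i\|^2\le4m$. This proves (15).

**Step 3: scalar monotonicity.** The variable $\gamma_i$ is a nondecreasing function of $a_i/s$, and $\gamma_ia_i\ge0$. The scale $s$ varies by at most a factor of 2 in the window. Chebyshev's association inequality thus gives, for positive and negative parts,

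$$\mathbb E[\gamma_i^\pm\mid\mathcal G]\,\mathbb E[a_i^\pm\mid\mathcal G]\le2\,\mathbb E[\gamma_i^\pm a_i^\pm\mid\mathcal G].$$

Let $P_i=\mathbb E[|\gamma_i|\mid\mathcal G]$ and $Q_i=\mathbb E[|a_i|\mid\mathcal G]$. Adding the two inequalities yields

$$P_iQ_i\le4\,\mathbb E[\gamma_ia_i\mid\mathcal G]-\bar\gamma_i^{(0)}\bar a_i^{(0)}.$$

We have $\sum_i\mathbb E[\gamma_ia_i]\le R$. For $UZ=Z^{(0)}$, the sum on the right of (15) vanishes. Hence $\sum_i\mathbb E[P_iQ_i]\lesssim\mathcal E$.

Let $\|\cdot\|_{\mathcal G}$ denote the conditional $L_2$ norm. Since $|\gamma_i|\le2$ and $|a_i|\le2T$, Lemma 4 in the appendix gives $\|\bar\gamma_i^{(1)}\|_{\mathcal G}\|\bar a_i^{(1)}\|_{\mathcal G}\lesssim P_iQ_i+1$. So the left side of (15) is $\tilde O(\mathcal E)$ for every $U$ of the second kind.

For each unrevealed $i$, choose $U_i$ to be the reflection that sends $\bar\gamma_i^{[i]}$ to a nonnegative multiple of $\chi_i$. Use the identity if they are already aligned or either is zero. Then (15) becomes

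$$\sum_i\mathbb E\Big[\|\bar\gamma_i^{[i]}\|_{\mathcal G}\,\|\chi_i\|_{\mathcal G}\Big]\lesssim\mathcal E.\tag{16}$$

**Step 4: bounding the oscillation.** Apply (14) with

$$\psi_i=\mathbf 1[i\text{ unrevealed}]\cdot\operatorname{sign}\kappa(h_i)\cdot\big(\phi(\pi_i(\xi_i+1))-\phi(\pi_i(\xi_i-1))\big).$$

Condition on $\tau_i$ and on $i$ being unrevealed. By (7) and oddness of $\kappa$, the cases $\xi_i=0$ and $\xi_i=1$ each have mean $J\phi(\tau_i)/\kappa_1$. The case $\xi_i=2$ has mean zero. Thus $M=J/(3\kappa_1)$.

Pair (14) with $J\Phi^{(0)}$ and take expectations:

$$\frac{\|\Phi^{(0)}\|^2}{3\kappa_1}=\sum_i\mathbb E\big[\bar\gamma_i\langle x_i\otimes\psi_i,J\Phi^{(0)}\rangle\big]+\tilde O(\mathcal E).$$

Given $\mathcal G$, the inner product equals $\pm(\chi_i(\xi_i+1)-\chi_i(\xi_i-1))$. This is a mean-zero function of $\xi_i$ with norm at most $2\|\chi_i\|_{\mathcal G}$. By (16), $\|\Phi^{(0)}\|^2\lesssim\mathcal E$. Together with (10), this gives $V^2\lesssim R+\sqrt R\,V$, and hence $V\lesssim\sqrt R$.

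**Step 5: conclusion.** Part (a) now follows from (12).

For (b), use (9), and (11) with $v_i=\pm x_i$, to get

$$\sum_i|\mathbb Ea_i-\langle x_i,\mathbb E\theta^\circ\rangle|\lesssim\sqrt{mR}.$$

Convexity and monotonicity in the scale give $D_i^{k_2m}(\mathbb Ea_i)\le\mathbb E[\gamma_ia_i]$. Hence

$$\Gamma_{k_1m}(c')=\tfrac{k_1}{k_2}\Gamma_{k_2m}(\mathbb E\theta^\circ)\lesssim S/N+\sqrt{mR}.$$

Finally, $|c'-\mathbb Ep|\le(N/k_2)|\mathbb Ep|+|\mathbb E\Phi[0]|$. The square of the first term is at most $(N/k_2^2)\sum_{k=k_1}^{k_2}\|\theta^k\|^2\le S$. The square of the second is $\lesssim V^2\lesssim X/N$. ∎

### 5.5 Localization and Objective Values

We next show that the iterates stay close to deterministic points, at a distance governed by the current stage alone.

**Proposition 2.** Let $k=k_0+j$ be a pass of the stage, and let $S_k=\sum_{l=k_0+1}^kC_l$. Then

$$\Big|\sum_{l=k_0+1}^kI_l\Big|\lesssim\sqrt{jmS_k}.$$

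If $j\ge2$, some deterministic $c$ satisfies $\|\theta^{k-1}-c\|^2+\|\theta^k-c\|^2\lesssim S_k$.

*Proof.* Lemma 2 covers $j=1$. For each integer $d\ge0$ with $2^d<j$, let window $d$ have $k_1=k_0+2^d$ and $k_2=\min\{k_0+2^{d+1},k\}$.

We assign a deterministic center $c_d$ to each window, starting with $c_0$ from Lemma 2. If $2^d<j_0$, let $c_{d+1}=c_d$. Otherwise, let $c_{d+1}$ be the vector $c'$ that Proposition 1 gives for window $d$. The threshold $j_0\lesssim1$ is chosen below. Set

$$B_d=\max_{k_1\le l\le k_2}\|\theta^l-c_d\|^2,\qquad X_*=S_k+\max_dB_d.$$

By Proposition 1(a) and Lemma 2, any sum of consecutive $I_l$ with $k_0<l\le k$ is $\tilde O(\sqrt{jmX_*})$, since it splits into logarithmically many subwindows.

The center $c_0$ is used for at most $4j_0$ passes. On those windows, (6) and Lemma 2 give $B_d\lesssim S_k+\sqrt{jmX_*}$.

Now suppose that the center is updated after window $d$. Let $l'$ and $l$ be pass boundaries of windows $d$ and $d+1$, respectively. They are at most $3\cdot2^d$ passes apart, so (6) and Proposition 1(b) give

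$$\|\theta^l-c_{d+1}\|^2\le\|\theta^{l'}-c_{d+1}\|^2+\tilde O\big(S_k+\sqrt{jmX_*}\big).$$

Average over $l'$ with the weights that define $p$ in window $d$. A mean minimizes mean squared distance, so the first term on the right averages to at most $B_d+|c_{d+1}-\mathbb Ep|^2$. Therefore

$$B_{d+1}\le B_d+\Lambda\big(S_k+\sqrt{jmX_*}+2^{-d}X_*\big),$$

where $1\le\Lambda\lesssim1$ does not depend on $j_0$. Choose $j_0=4\Lambda$ and sum over the updates:

$$X_*\le X_*/2+\tilde O\big(S_k+\sqrt{jmX_*}\big).$$

Since $jm\le S_k$, we obtain $X_*\lesssim S_k$, which proves both claims. ∎

**Proposition 3.** For a window consisting of the single pass $k$, with sums over $(k-1)m\le s<km$,

$$\frac1m\sum_s\mathbb E\Gamma_s(\theta_s)\lesssim C_k+\sqrt{mX},\qquad\frac1m\sum_s\|\theta_s-\theta^k\|^2\lesssim X.$$

*Proof.* Here $N=1$ and $R=X$. Let $\tilde\theta(\tau)=\theta^\circ-\Phi[\tau]$, a periodic function. Apply Lemma 3 with $W=(\theta^\circ-c,J\Phi)$. For any shift $h$ and any deterministic scale function $s(\cdot)$, it gives

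$$\Big|\mathbb E\sum_iD_i^{s(\tau_i)}\big(\langle x_i,\tilde\theta(\tau_i+h)\rangle\big)-\mathbb E\int\Gamma_{s(\tau)}\big(\tilde\theta(\tau+h)\big)d\tau\Big|\lesssim\sqrt m\big(\sqrt X+\|\Phi\|\big).\tag{17}$$

We first bound $\|\Phi\|$. Let $A(h)=\sum_iD_i^{km}(\langle x_i,\tilde\theta(\tau_i+h)\rangle)$. By (9), $\mathbb EA(0)\le\mathcal D_k+O(m)$. At a constant scale, the integral in (17) does not depend on $h$. Thus $\mathbb EA(h)\lesssim X+\sqrt X\|\Phi\|$ for every $h$.

The scale $s$ at which example $i$ is read satisfies $2s\ge km$. For any $a'$, the subgradient inequality therefore gives

$$\gamma_ia'\le2\gamma_ia_i+2D_i^s(a'/2)\le2\gamma_ia_i+D_i^{km}(a').$$

Let $\mathsf T_h$ multiply frequency $\omega$ by $e^{2\pi\mathrm i\omega h}$. Then

$$\sum_i\gamma_i\big\langle x_i,\tilde\theta(\tau_i+h)-\tilde\theta(\tau_i)\big\rangle=-\big\langle(\mathsf T_h-\mathrm{Id})(\Phi-\zeta_0),J\Phi\big\rangle.$$

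Combining the last two displays with $\langle\Phi,J\Phi\rangle=0$ and $\gamma_ia_i\ge0$, we get

$$-\langle\mathsf T_h\Phi,J\Phi\rangle\le Z(h):=A(h)+2\sum_i\gamma_ia_i+2\sum_i|e(\tau_i)|+2|\zeta_0||\Phi|.$$

The left side is odd in $h$, and $Z\ge0$, so its absolute value is at most $Z(h)+Z(-h)$. As in (7), $\int\kappa(h)\mathsf T_h\,dh=J$. Integrating against $\kappa$ and taking expectations gives $\|\Phi\|^2\lesssim X+\sqrt X\|\Phi\|$. Hence $\|\Phi\|\lesssim\sqrt X$.

The spacings between the sorted times are independent of the permutation, and each has mean $1/(m+1)$. So expected time integrals equal expected averages over the $m+1$ iterates of the pass. The second claim now follows from (9).

For the first claim, use (17) with $h=0$ and $s(\tau)=(k-1+\tau)m$. This scale differs from the actual scale by $O(\sqrt m)$ in $L_2$, both at $\tau_i$ and at an independent time. In both terms of (17), replace it by the actual scale, and replace $\tilde\theta$ by $\theta$. By (3) and (9), the error is

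$$\lesssim m+\frac{\sqrt m}k\big(\|\theta^k\|+\sqrt X\big)\lesssim\sqrt{mX}.$$

After these replacements, the expected sum is at most $\mathcal D_k$, and the expected integral is the average we wish to bound. ∎

### 5.6 Proof of Theorem 3

Expectations are now unconditional. Let

$$H=\max_{k\le K}\frac1{mk}\Big(\mathbb E|\theta^k|^2+\sum_{l\le k}\mathbb E\mathcal D_l\Big).$$

Then $\sum_{l\le k}\mathbb EC_l\le(1+2H)mk$. Sum (5) through pass $k$, apply Proposition 2 in each stage, and use Cauchy–Schwarz:

$$\mathbb E|\theta^k|^2+2\sum_{l\le k}\mathbb E\mathcal D_l\lesssim mk+\Big(mk\sum_{l\le k}\mathbb EC_l\Big)^{1/2}.$$

Thus $H\lesssim\sqrt{1+2H}$, so $H\lesssim1$. This proves the distance bound. Summation by parts also gives

$$\sum_{k\le K}\frac{\mathbb EC_k}{mk}\lesssim1.\tag{18}$$

It remains to sum (4). In the very first pass, Lemma 2 and (5) show that $\mathbb E|\theta_s|^2$ and the sum of $\mathbb E[\gamma a]$ over the first $s$ steps are both $O(s)$. By Lemma 2 and summation by parts, this pass contributes $O(\log(2m))$. This includes the term $F(w_1)-F(w^*)\le1$.

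For a pass $k\ge2$, use Lemma 2 and (5) if it opens a stage, and Propositions 2 and 3 otherwise. Since $\mathbb ES_k\lesssim mk$, its total expected suboptimality is

$$\lesssim\frac{\mathbb EC_k+\sqrt{m\,\mathbb ES_k}}{mk}+\frac1k\ \le\ \frac{\mathbb EC_k}{mk}+\frac{\mathbb ES_k}{\sqrt n\,mk}+\frac{2\sqrt n}k.$$

Each $C_l$ appears in at most $n$ of the sums $S_k$, all with $k\ge l$. By (18), $\sum_k\mathbb ES_k/(mk)\lesssim n$. Summing over passes gives $T\cdot\mathbb E\,\mathrm{Err}\lesssim\sqrt n$. Undoing the rescaling completes the proof. ∎

## 6 Summary and Open Questions

For ridge-regularized linear prediction, reusing each shuffle for $n\le m$ passes multiplies the worst-case error by $\sqrt n$, up to logarithms. Without strong convexity, a single shuffle costs a factor of $K^{1/4}$ for $K\le m$. No choice of coefficients in a row-action method avoids these costs.

Several gaps remain. We have not optimized the logarithmic factors, and the bounds do not match for $n\gg m$. The upper bounds use unconstrained iterates with weight decay, and do not bound the objective at the last iterate. The exact single-shuffle rate of constant-step SGD without weight decay is also left open. Finally, the lower bounds do not cover methods such as SVRG, whose updates involve a stored full gradient.

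## Appendix: Two Technical Lemmas

The first lemma localizes the Rademacher argument of [1], using a quadratic offset as in [13].

**Lemma 3.** Let $Z_1,\dots,Z_N$ be independent. Let $h_j(z,\cdot)$ be 2-Lipschitz with $h_j(Z_j,0)$ integrable, and let $|\psi_j(z)|\le\rho$. For a fixed vector $v$, put

$$d(v)=\sum_j\big[h_j(Z_j,\langle\psi_j(Z_j),v\rangle)-\mathbb Eh_j(Z_j,\langle\psi_j(Z_j),v\rangle)\big].$$

Then $|\mathbb E\,d(W)|\le4\rho\sqrt N\|W\|$ for every random vector $W$, however it depends on the $Z_j$. The same holds for uniform sampling without replacement, if $h_j$ and $\psi_j$ do not depend on $j$.

*Proof.* Let $\varepsilon_j$ be independent signs and let $\eta>0$. The contraction inequality of [12] states that $\mathbb E\sup_v[\sum_j\varepsilon_jf_j(v)+o(v)]$, for an arbitrary offset $o$, does not decrease when each $f_j$ is replaced by a function whose increments are at least as large in absolute value. Symmetrization and contraction give

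$$\mathbb E\sup_v\big[\pm d(v)-\eta|v|^2\big]\le2\,\mathbb E\sup_v\Big[2\sum_j\varepsilon_j\langle\psi_j(Z_j),v\rangle-\frac\eta2|v|^2\Big]\le\frac{4N\rho^2}\eta.$$

Thus $|\mathbb E\,d(W)|\le\eta\|W\|^2+4N\rho^2/\eta$, and we optimize over $\eta$. The supremum on the left is a convex function of the vector of sample counts, so Hoeffding's comparison theorem covers sampling without replacement. ∎

The second lemma is a form of the level-1 inequality [14, Section 5.4].

**Lemma 4.** If $Z$ is a real function of independent uniform variables on $\mathbb Z_3$, then

$$\|Z^{(1)}\|\le C\sqrt{\log(4T)}\;\mathbb E|Z|+T^{-2}\sup|Z|.$$

*Proof.* Assume $Z^{(1)}\ne0$, and write $f=Z^{(1)}/\|Z^{(1)}\|=\sum_lf_l$. The terms are independent and centered, with $\sup|f_l|\le\sqrt3\|f_l\|$. Hoeffding's inequality gives $\Pr(|f|>x)\le2e^{-x^2/6}$. Now

$$\|Z^{(1)}\|=\mathbb E[Zf]\le x\,\mathbb E|Z|+\sup|Z|\cdot\mathbb E\big[|f|\mathbf 1_{|f|>x}\big].$$

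Take $x=C\sqrt{\log(4T)}$ with $C$ sufficiently large. ∎
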